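\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\my}{\mathbf{Y}}
\newcommand{\mi}{\mathbf{I}}
\newcommand{\mc}{\mathbf{c}}
\newcommand{\mP}{\mathbf{P}_\lambda}
\newcommand{\mS}{\boldsymbol{\Sigma}}

\begin{document}

\title{A Pointwise Proof of the Representer Theorem for Partially Functional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note is motivated by the method of Li, Yu, Marron and Zhu (2022) for regressing a clinical score on genetic and imaging data. The method rests on a representer theorem, which expresses the estimated slope function through $n$ kernel integrals. The usual proofs first construct the Riesz representers of the integral functionals and then argue by orthogonality or by differentiation. We show that the construction can be omitted. Moving the minimizer along one kernel section gives a quadratic in one real variable, and the vanishing of its linear coefficient is the theorem. The argument identifies the coefficients as scaled residuals and puts no regularity condition on the kernel. As a complement, we give a short proof of non-asymptotic error bounds for the associated algorithm.
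\end{abstract}

\section{Introduction}

Studies of Alzheimer's disease often record a cognitive score, many genetic markers and a brain image for each subject. The effect of the image is an unknown function, so fitting a regression to such data is an optimization problem in infinitely many variables. A representer theorem reduces it to a matrix computation.

Li et al.\ (2022) analyze data of this kind with the partially functional linear model (PFLM)
\begin{equation}\label{model}
Y_i=X_i^T\beta+\int_{\cT}Z_i(t)\xi(t)\,dt+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
written here for centered data. The vector $\beta\in\mathbb{R}^p$ is sparse, $Z_i\in L_2(\cT)$ for a compact set $\cT$, and $\xi$ lies in a reproducing kernel Hilbert space (RKHS) $\cH$ with kernel $K$. Our primary aim is to simplify the proof of their Theorem 1, the representer theorem for \eqref{model}. It is the only theorem stated in the main text of their paper.

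The theorem belongs to a classical family, whose proofs fall roughly into two categories. The first projects the minimizer onto the span of the representers of the data functionals and applies the Pythagorean identity. It goes back to Kimeldorf and Wahba (1971); see also Wahba (1990), Sch\"olkopf et al.\ (2001), Dinuzzo and Sch\"olkopf (2012) and, recently, Bandeira et al.\ (2026, Theorem 6.11). The second sets the derivative of the objective to zero, as in Poggio and Smale (2003) and Bach et al.\ (2024, Theorem 12.19).

When the data are point evaluations, the representers are supplied by the definition of an RKHS. When the data are integrals, the proofs known to us first require the lemma
\begin{equation}\label{R}
KZ_i\in\cH\quad\text{and}\quad \int_{\cT}Z_i(t)\xi(t)\,dt=\langle KZ_i,\xi\rangle_{\cH}\quad\text{for all }\xi\in\cH,
\end{equation}
where $(Kf)(s)=\int_{\cT}K(s,t)f(t)\,dt$. For instance, Yuan and Cai (2010), whose Theorem 1 is the closest earlier statement, assume that $K$ is continuous, quote \eqref{R}, and then refer to Wahba's argument.

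In this note, we prove the theorem with neither \eqref{R} nor a projection. We test optimality only in the directions $K(\cdot,s)$. This choice of direction is due, for point evaluations, to Poggio and Smale (2003). Our observation is that for integral data it removes the need for \eqref{R}. The theorem itself is not new and the earlier proofs are not long, so the gain is modest, but the step removed is the one that contains their functional analysis.

The remainder has four parts. Section 2 sets up the problem. Section 3 proves the theorem, derives the formulas used for computation, and compares the proofs. Section 4 states error bounds for the algorithm, with their proof in the supplementary material at the end. Section 5 discusses extensions.

\section{Model and Problem Description}

Recall that $K$ is symmetric, that $K_s:=K(\cdot,s)$ belongs to $\cH$, and that $\langle\xi,K_s\rangle_{\cH}=\xi(s)$ for all $\xi\in\cH$ and $s\in\cT$. We assume only that the model makes sense, that is, that $Z_i\xi$ is integrable for every $\xi\in\cH$. Write
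\[
L_i\xi=\int_{\cT}Z_i(t)\xi(t)\,dt,\qquad L\xi=(L_1\xi,\ldots,L_n\xi)^T,
\]
and let $\my$ and $\mx$ be the response vector and the $n\times p$ design matrix. For $\lambda>0$ and $\tau\ge0$, the estimator of Li et al.\ (2022) minimizes
\begin{equation}\label{obj}
(2n)^{-1}\|\my-\mx\beta-L\xi\|_2^2+\tau\|\beta\|_0+0.5\lambda\|\xi\|_{\cH}^2 .
\end{equation}
Fix $\beta$ and put $y=\my-\mx\beta$. Then \eqref{obj} equals $Q(\xi)/(2n)+\tau\|\beta\|_0$, where
\[
Q(\xi)=\|y-L\xi\|_2^2+n\lambda\|\xi\|_{\cH}^2 ,
\]
and $\widehat\xi(\beta)$ denotes the minimizer of $Q$ over $\cH$. Three questions arise.
\begin{itemize}
\item (Q1) Why is $\widehat\xi(\beta)$ a linear combination of $KZ_1,\ldots,KZ_n$?
\item (Q2) Why does it exist, and how is it computed?
\item (Q3) How accurate is the resulting algorithm for $\beta$?
\end{itemize}
The theorem of Li et al.\ is the answer to (Q1).

\section{Representation and Estimation Procedures}

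\subsection{The Representer Theorem}

\begin{theorem}\label{thm:rep}
For every $\beta\in\mathbb{R}^p$,
\[
\widehat\xi(\beta)=\sum_{i=1}^n c_i(\beta)\,KZ_i
\]
at every point of $\cT$, with $\mc(\beta)=\{\my-\mx\beta-L\widehat\xi(\beta)\}/(n\lambda)$.
\end{theorem}

\begin{proof}
Write $\widehat\xi=\widehat\xi(\beta)$ and $r=y-L\widehat\xi$, and fix $s\in\cT$. By definition, $\langle\widehat\xi,K_s\rangle_{\cH}=\widehat\xi(s)$ and $L_iK_s=(KZ_i)(s)$. Hence, for real $u$,
\[
Q(\widehat\xi+uK_s)=Q(\widehat\xi)+2u\Big\{n\lambda\,\widehat\xi(s)-\sum_{i=1}^n r_i\,(KZ_i)(s)\Big\}+O(u^2).
\]
The left side is smallest at $u=0$, so the expression in braces is zero.
\end{proof}

\subsection{Existence and Computation of the Estimator}

The proof of Theorem \ref{thm:rep} applies to any minimizer and is complete as it stands. The statement of Li et al.\ takes the minimizer as given. So that nothing is left assumed, we include the textbook argument that there is exactly one.

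\begin{proposition}\label{prop}
For every $y\in\mathbb{R}^n$, $Q$ has a unique minimizer in $\cH$.
\end{proposition}

\begin{proof}
Let $m=\inf Q\ge0$. The parallelogram law, applied to both terms of $Q$, gives
\[
\tfrac12 n\lambda\|\xi-\eta\|_{\cH}^2\le Q(\xi)+Q(\eta)-2Q\big(\tfrac{\xi+\eta}{2}\big)\le Q(\xi)+Q(\eta)-2m .
\]
Thus there is at most one minimizer, and a minimizing sequence is Cauchy. Its limit is a minimizer provided each $L_i$ is continuous.

For bounded $K$, continuity follows from $|\xi(t)|\le K(t,t)^{1/2}\|\xi\|_{\cH}$. In general, use the closed graph theorem: a linear map between Banach spaces with closed graph is continuous. The map $\xi\mapsto Z_i\xi$ from $\cH$ to $L_1(\cT)$ has closed graph, because convergence in $\cH$ implies pointwise convergence, and convergence in $L_1$ implies almost everywhere convergence of a subsequence.
\end{proof}

Next we recover the formulas that Li et al.\ derive from the theorem. As in their paper, let $\mS$ have entries $\mS_{ij}=\iint Z_i(s)K(s,t)Z_j(t)\,ds\,dt$. From here on these integrals are assumed to converge absolutely, as they do for square integrable $K$.

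Applying $L$ to the expansion in Theorem \ref{thm:rep} gives $L\widehat\xi=\mS\mc$, so $n\lambda\mc=y-\mS\mc$. This system has a solution for every $y$, by Proposition \ref{prop}. Therefore $\mS+n\lambda\mi$ is invertible, and
\[
\mc=(\mS+n\lambda\mi)^{-1}y,\qquad r=\mP y,\qquad\text{where }\mP=n\lambda(\mS+n\lambda\mi)^{-1}.
\]
The coefficient of $u$ in $Q(\widehat\xi+u\widehat\xi)$ also vanishes, which says that $n\lambda\|\widehat\xi\|_{\cH}^2=r^TL\widehat\xi$. Hence
\begin{equation}\label{profile}
\min_{\xi\in\cH}Q(\xi)=r^T(r+L\widehat\xi)=y^T\mP y .
\end{equation}
Minimizing \eqref{obj} thus reduces to minimizing
\[
(2n)^{-1}(\my-\mx\beta)^T\mP(\my-\mx\beta)+\tau\|\beta\|_0
\]
over $\beta$. These are equations (5) and (6) of Li et al.\ (2022). Since $\mP$ is symmetric and $0\le\min Q\le Q(0)=\|y\|_2^2$, its eigenvalues lie in $[0,1]$.

\subsection{Comparisons of the Proofs}

Given a minimizer, the shortest earlier route that we know (Dinuzzo and Sch\"olkopf, 2012, Section 1 and the first part of Theorem 2) has four steps:
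\begin{enumerate}
\item[(i)] verify that each $L_i$ is bounded;
\item[(ii)] obtain its representer from the Riesz theorem;
\item[(iii)] evaluate that representer to identify it with $KZ_i$;
\item[(iv)] split the minimizer orthogonally and compare norms.
\end{enumerate}
Differentiating $Q$ in an arbitrary direction replaces (iv) but retains (i)--(iii).

The proof of Theorem \ref{thm:rep} consists of one expansion of a square. It uses the identity in \eqref{R} only for $\xi=K_s$, where it is just the definition of $(KZ_i)(s)$, and it never needs $KZ_i\in\cH$. Nor is \eqref{R} present in disguise. The proof remains valid word for word in an incomplete inner product space with a reproducing kernel, where \eqref{R} can fail. For example, if $K(s,t)=\min(s,t)$ on $[0,1]$ and $Z_1=1$, then $(KZ_1)(s)=s-s^2/2$ lies outside the linear span of the kernel sections. Completeness and boundedness enter only in Proposition \ref{prop}, and the argument (i)--(iv) likewise treats existence as a separate matter.

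The proof also delivers the coefficients. The projection argument leaves them to a second minimization, whose normal equation is $\mS\{(\mS+n\lambda\mi)\mc-y\}=0$. The leading factor $\mS$ is always singular for centered data, and it does not arise in our derivation.

\section{Error Bounds for the Algorithm}

We turn to (Q3); nothing in Section 3 depends on this section. Li et al.\ (2022) estimate $\beta$ by a functional version of the support detection and root finding algorithm of Huang et al.\ (2018). They report error bounds in a supplement that was not available to us. We therefore do not claim to reproduce those statements, and we compare with Huang et al.\ instead.

Let $\beta^*$ and $\xi^*$ be the true coefficients, let $A^*$ be the support of $\beta^*$, and choose a sparsity level $J$ with $|A^*|\le J\le p$. Put
\[
G=\mx^T\mP\mx/n,\qquad e=\mx^T\mP(L\xi^*+\epsilon)/n .
\]
Starting from any $\beta^0$, the algorithm computes
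\begin{equation}\label{d}
d^k=\mx^T\mP(\my-\mx\beta^k)/n=e-G(\beta^k-\beta^*).
\end{equation}
It takes $A^k$ to be the $J$ indices with the largest $|\beta_i^k+d_i^k|$, with ties broken arbitrarily. Then $\beta^{k+1}$ is the vector supported on $A^k$ for which $d^{k+1}$ vanishes on $A^k$.

Fix $q\in[1,\infty]$. Suppose that $\kappa\in(0,1]$ and $\theta,h\ge0$ satisfy
\begin{equation}\label{cond}
\|G_{AA}v\|_q\ge\kappa\|v\|_q,\qquad \|G_{AB}v\|_q\le\theta\|v\|_q,\qquad \|e_A\|_q\le h
\end{equation}
for all disjoint index sets $A,B$ of size at most $J$ and all conformable $v$.

\begin{theorem}\label{thm:err}
Assume \eqref{cond}. Let $\rho=2\kappa^{-2}\|(1,\kappa+\theta)\|_q$, $\gamma=\rho\theta$ and $D_k=\|\beta^*_{A^*\setminus A^k}\|_q$. For all $k\ge0$,
\[
\|\beta^{k+1}-\beta^*\|_q\le(1+\theta/\kappa)D_k+h/\kappa,\qquad D_{k+1}\le\gamma D_k+\rho h .
\]
In particular, if $\gamma<1$, then $D_k\le\gamma^k\|\beta^*\|_q+\rho h/(1-\gamma)$.
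\end{theorem}

When all $Z_i$ vanish and $q=2$, this gives Theorem 3.1(i) in the arXiv version of Huang et al.\ (2018). There the role of $\rho$ is played by $\kappa^{-2}\{2+(1+\sqrt2)(\kappa+\theta)\}$, which is larger.

The noise level $h$ is controlled by \eqref{profile}. Suppose that $\mx$, the $Z_i$ and $\lambda$ are fixed, and that each column of $\mx$ has squared length at most $n$. Suppose also that the $\epsilon_i$ are independent with $E\exp(t\epsilon_i)\le\exp(\sigma^2t^2/2)$ for all $t$. Then, for $\alpha\in(0,1)$, with probability at least $1-\alpha$ one may take
\begin{equation}\label{h}
h=J^{1/q}\Big\{\sqrt\lambda\,\|\xi^*\|_{\cH}+\sigma\sqrt{2\log(2p/\alpha)/n}\Big\}.
\end{equation}

\section{Discussion}

The representer theorem for the PFLM is the first-order condition of \eqref{obj}, read at one point of $\cT$ at a time. The same computation covers the model with several functional predictors that Li et al.\ (2022) propose for further study. If $\xi_l$ has predictor $Z_{il}$, kernel $K_l$ and penalty parameter $\lambda_l>0$, perturbing $\xi_l$ alone shows that any minimizer satisfies
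\[
\widehat\xi_l=(n\lambda_l)^{-1}\sum_{i=1}^n r_i\,K_lZ_{il},
\]
with one residual vector $r$ shared by all $l$. For nondifferentiable losses or general monotone penalties, which do not occur in \eqref{obj}, the projection argument remains the natural tool.

\section*{Supplementary Material}

\begin{proof}[Proof of Theorem \ref{thm:err}]
The comparison of missed with falsely selected indices in the last paragraph is the standard one for thresholding algorithms; see Foucart (2011) and Huang et al.\ (2018). All norms are $\ell_q$ norms.

Put $A=A^k$, $M=A^*\setminus A$, $\Delta=\beta^{k+1}-\beta^*$ and $w=\theta D_k+h$. The vector $\Delta$ is supported on $A\cup M$ and $\Delta_M=-\beta^*_M$, so \eqref{d} reads
\[
d^{k+1}=e+G_{\cdot M}\beta_M^*-G_{\cdot A}\Delta_A .
\]
As $d^{k+1}_A=0$, \eqref{cond} gives $\|\Delta_A\|\le w/\kappa$. This proves the first inequality.

Let $z=\beta^{k+1}+d^{k+1}$. For a set $C$ with $|C|\le J$, put $U=C\cap A$ and $V=C\setminus A$. Since $\beta^*$ vanishes on $V\setminus M$,
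\[
z_U-\beta_U^*=\Delta_U,\qquad
z_V-G_{VV}\beta_V^*=e_V+G_{V,M\setminus V}\,\beta^*_{M\setminus V}-G_{VA}\Delta_A .
\]
By \eqref{cond}, these two vectors have norms at most $w/\kappa$ and $(\kappa+\theta)w/\kappa$. Thus $z_C$ is within $\delta=\kappa\rho w/2$ of $(\beta_U^*,\,G_{VV}\beta_V^*)$. The latter vector has norm at least $\kappa\|\beta_C^*\|$, and it is zero if $C$ is disjoint from $A^*$.

Apply this to $N=A^*\setminus A^{k+1}$ and $F=A^{k+1}\setminus A^*$. We have $|N|\le|F|$, and $|z_i|\le|z_j|$ for all $i\in N$ and $j\in F$. Therefore
\[
\kappa D_{k+1}-\delta\le\|z_N\|\le\|z_F\|\le\delta,
\]
which gives $D_{k+1}\le\rho w$. The last assertion follows by induction from $D_0\le\|\beta^*\|$.
\end{proof}

\begin{proof}[Proof of \eqref{h}]
Take $y=L\xi^*$ in \eqref{profile}. As the eigenvalues of $\mP$ lie in $[0,1]$,
\[
\|\mP L\xi^*\|_2^2\le y^T\mP y\le Q(\xi^*)=n\lambda\|\xi^*\|_{\cH}^2 .
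\]
For a column $x$ of $\mx$, the Cauchy--Schwarz inequality then gives $|x^T\mP L\xi^*|/n\le\sqrt\lambda\|\xi^*\|_{\cH}$. Also $\|\mP x\|_2^2\le n$, so the Chernoff bound gives
\[
\Pr(|x^T\mP\epsilon|/n>t)\le2\exp\{-nt^2/(2\sigma^2)\}.
\]
A union bound over the $p$ columns and $\|e_A\|_q\le J^{1/q}\|e\|_\infty$ finish the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bach} Bach, E., R. Baptista, D. Sanz-Alonso, and A. Stuart (2024). Machine learning for inverse problems and data assimilation. arXiv:2410.10523.

\bibitem{bss} Bandeira, A. S., A. Singer, and T. Strohmer (2026). Mathematics of data science. arXiv:2607.11938.

\bibitem{ds} Dinuzzo, F. and B. Sch\"olkopf (2012). The representer theorem for Hilbert spaces: a necessary and sufficient condition. arXiv:1205.1928.

\bibitem{fou} Foucart, S. (2011). Hard thresholding pursuit: an algorithm for compressive sensing. \emph{SIAM Journal on Numerical Analysis} 49, 2543--2563.

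\bibitem{hjll} Huang, J., Y. Jiao, Y. Liu, and X. Lu (2018). A constructive approach to $L_0$ penalized regression. \emph{Journal of Machine Learning Research} 19(10). Preprint version: A constructive approach to high-dimensional regression, arXiv:1701.05128.

\bibitem{kw} Kimeldorf, G. and G. Wahba (1971). Some results on Tchebycheffian spline functions. \emph{Journal of Mathematical Analysis and Applications} 33, 82--95.

\bibitem{lymz} Li, T., Y. Yu, J. S. Marron, and H. Zhu (2022). A partially functional linear modeling framework for integrating genetic, imaging, and clinical data. arXiv:2210.01084.

\bibitem{ps} Poggio, T. and S. Smale (2003). The mathematics of learning: dealing with data. \emph{Notices of the American Mathematical Society} 50, 537--544.

\bibitem{shs} Sch\"olkopf, B., R. Herbrich, and A. J. Smola (2001). A generalized representer theorem. In \emph{Proceedings of the Annual Conference on Computational Learning Theory}, 416--426.

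\bibitem{wah} Wahba, G. (1990). \emph{Spline Models for Observational Data}. Philadelphia: SIAM.

\bibitem{yc} Yuan, M. and T. T. Cai (2010). A reproducing kernel Hilbert space approach to functional linear regression. \emph{The Annals of Statistics} 38, 3412--3444.

\end{thebibliography}

\end{document}
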